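# Leadership in Congestion Games: Tight Bounds for Leaders with Non-Singleton Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Marchesi, Castiglioni, and Gatti showed that a leader whose actions contain several resources can efficiently find her best *pure* commitment against symmetric followers who choose one resource each. They left *mixed* commitments open. We determine how far their result extends, for optimistic equilibria and nonnegative monotonic costs.

If the leader and the followers have common cost functions, the best pure commitment is within a factor $2$ of the best mixed one. The factor is $4/3$ for affine costs with nonnegative coefficients. Achieving any smaller constant is NP-hard in both cases. If the cost functions may differ, achieving any factor is NP-hard. When the leader's actions have at most $k$ resources, the problem is polynomial for each fixed $k$, and its decision version is W[P]-complete in $k$.

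Finally, we determine the trade-off between time and approximation. With common costs, the best running-time exponent for a factor $\rho\in[1,2]$ is $\gamma(2/\rho-1)k+o(k)$, where $\gamma\in[0,1]$ is the exponent of satisfiability for general Boolean circuits.

## 1 Introduction

In a Stackelberg game, a *leader* announces a possibly mixed strategy and the *followers* respond to it [von Stengel and Zamir, 2010]. In an *optimistic Stackelberg equilibrium* (OSE), the announcement is optimal given that the followers resolve ties in the leader's favor. Congestion games are among the few models with many followers in which an OSE can sometimes be computed efficiently.

The basic positive result concerns symmetric games with monotonic costs in which every action is a single resource. There, some pure commitment is optimal and can be found in polynomial time [Marchesi et al., 2018]. Dropping either symmetry or monotonicity makes the problem inapproximable unless P = NP [Castiglioni et al., 2019].

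Marchesi et al. [2019] then examined actions with several resources. They proved that two resources per follower's action already cause inapproximability. If only the *leader* has such actions and the followers are symmetric, they showed that the best pure commitment is computable in polynomial time (their Observation 2). They posed the mixed case as an open problem. Non-monotonic costs are already hard for a singleton leader, so the unresolved case is that of monotonic costs.

### Original Contributions

We solve this problem for nonnegative monotonic costs. Let $k$ bound the cardinality of the leader's actions. Let $Z$ bound the numbers of players, resources, and leader's actions, and the bit length of each cost. The table summarizes the results. Polynomials always have nonnegative coefficients, and $D\ge1$.

| Costs of leader and followers | Factor achieved by the best pure commitment | Factor achieved in time $4^kZ^{\beta k+O(1)}$, $0\le\beta\le1$ |
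|---|---|---|
| common, affine | $4/3$ | $4/(3+\beta)$ |
| common, degree at most $D$ | $2/(1+2^{-D})$ | $2/(1+2^{-D}+(1-2^{-D})\beta)$ |
| common, monotonic | $2$ | $2/(1+\beta)$ |
| possibly different, monotonic | unbounded | $1$, for $\beta=1$ |

Our main results are the matching lower bounds. Achieving a constant factor below an entry of the middle column is NP-hard. It is also impossible in time $f(k)Z^{O(1)}$ unless FPT = W[P]. Thus mixing does help the leader, but the pure-commitment algorithm of Marchesi et al. already has the best constant guarantee available in polynomial time, unless P = NP.

In the last column, the coefficient $\beta>0$ of $k$ can be reduced *if and only if* satisfiability of general circuits can be decided exponentially faster than by exhaustive search.

## 2 Related Works

The closest works are the three papers on leadership discussed above. Their reductions use asymmetric followers, non-monotonic costs, or followers with non-singleton actions, and ours uses none of these. Our Lemma 1 contains the optimality of pure commitments of Marchesi et al. [2018] as the case $k=1$. Our algorithms describe equilibria by cost thresholds, as in Ieong et al. [2005]. They solve one linear program per candidate response, as in Conitzer and Sandholm [2006].

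Other Stackelberg models of congestion have different objectives. The leader of Roughgarden [2004] minimizes the social cost, and Harks et al. [2021] study several leaders facing an adversary.

Our reductions start from the problem of satisfying a monotone circuit with few true inputs. Its parameterized inapproximability was established by Eickmeyer et al. [2008] and Marx [2013]. Lemma 4 is a version with the size bound we need. It combines the hashing idea of Marx (see also Lin [2019]) with the variable grouping of Pătraşcu and Williams [2010], and we claim no novelty for that technique. That packing linear programs can evaluate circuits is also known [Trevisan and Xhafa, 1998]. A recent preprint [BLO, 2026] proves W[P]-completeness for a different leader–follower problem, bilevel linear optimization parameterized by the number of follower variables.

Tight exponents have usually been derived from the Exponential Time Hypothesis or its strong version. Subexponential algorithms for 3SAT were reported in 2026 (see Molter [2026]), and we use neither hypothesis. We instead prove an unconditional equivalence with general circuit satisfiability, in the spirit of Lampis [2024].

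## 3 Preliminaries

A *$k$-SCG* is a Stackelberg congestion game with a leader, $n-1\ge1$ followers, and a set $R$ of $r$ resources. Each follower chooses one resource from a common set $A_f\subseteq R$. The leader's actions form an explicit list $A_\ell$ of nonempty subsets of $R$, each of cardinality at most $k$.

Resource $i$ has a cost function $c_i$ for the followers and $c_{i,\ell}$ for the leader. Both are given as tables of rationals on $\{1,\dots,n\}$. **In a $k$-SCG, all cost functions are nonnegative and nondecreasing.** For convenience we set $c_i(n+1)=c_i(n)$. We let $Z$ be the maximum of $n$, $r$, $|A_\ell|$, and the largest bit length of a cost.

For a rational $\mu\in[0,1)$, we call the costs *$\mu$-common* if
$$c_{i,\ell}=c_i\quad\text{and}\quad c_i(x)\ge\mu\,c_i(x+1)\qquad(i\in R,\ 1\le x<n).$$
All common costs are $0$-common. Common polynomial costs of degree at most $D$ are $2^{-D}$-common. For $\beta\in[0,1]$, define the decreasing function
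$$\rho_\mu(\beta)=\frac{2}{1+\mu+(1-\mu)\beta}.$$

A *commitment* $\sigma$ is a distribution on $A_\ell$, and $\sigma(i)$ is the probability that the chosen action contains $i$. We identify an action with the pure commitment that plays it. When $x\ge1$ followers use $i$, each pays
$$c_i^\sigma(x)=(1-\sigma(i))\,c_i(x)+\sigma(i)\,c_i(x+1).$$
This function is nondecreasing, and $c_i(x)\le c_i^\sigma(x)\le c_i(x+1)$.

A *configuration* $\nu$ gives the number of followers on each resource. It is a *Nash equilibrium* (NE) for $\sigma$ if no follower gains by moving. An NE always exists [Rosenthal, 1973]. By monotonicity, $\nu$ is an NE if and only if it has a *threshold* $\theta$, meaning that
$$c_i^\sigma(\nu_i)\le\theta\ \text{ whenever }\nu_i>0,\qquad c_j^\sigma(\nu_j+1)\ge\theta\ \text{ for all }j\in A_f.\tag{1}$$

For $S\in A_\ell$, let $\mathrm{cost}(S,\nu)=\sum_{i\in S}c_{i,\ell}(\nu_i+1)$. The leader pays the expectation of this quantity under $\sigma$. An OSE minimizes her cost among the pairs $(\sigma,\nu)$ in which $\nu$ is an NE for $\sigma$. We denote the minimum by OPT. A *$\rho$-approximation* is such a pair with cost at most $\rho\cdot\mathrm{OPT}$.

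We use two polynomial-time subroutines.

* The best pure commitment and its NE can be computed by Observation 2 of Marchesi et al. [2019]. For each action and each table value $\theta$, condition (1) restricts each load separately. A dynamic program then minimizes the leader's cost subject to $\sum_i\nu_i=n-1$.
* For fixed $\nu$, condition (1) and the leader's cost are linear in $(\sigma,\theta)$. The best commitment inducing $\nu$, if there is one, therefore solves a linear program $\mathrm{LP}(\nu)$.

A parameterized problem is in W[P] if an instance $y$ with parameter $\kappa$ can be decided in nondeterministic time $f(\kappa)|y|^{O(1)}$ using at most $g(\kappa)\log|y|$ nondeterministic bits, for computable $f$ and $g$ [Flum and Grohe, 2006].

## 4 Positive Results on $k$-SCGs

We begin with an example showing that mixing helps as soon as $k=2$.

**Example 1.** There are two followers and three resources $1,2,w$, all available to them. The leader's actions are $\{1,w\}$ and $\{2,w\}$. For a small $\delta>0$, the common costs are
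$$c_1(x)=c_2(x)=1+\delta(x-\tfrac32),\qquad c_w(x)=x/2.$$
If the leader plays $\{1,w\}$, the only NE has one follower on $2$ and one on $w$, and she pays $2-\delta/2$. The other action is symmetric. If she mixes uniformly, placing one follower on each of $1$ and $2$ is an NE, and she pays $3/2+\delta/2$. The ratio tends to $4/3$ as $\delta\to0$.

Here a pure commitment displaces a follower onto another resource that the leader needs. The next lemma shows that this is unavoidable only when there is little room elsewhere.

Let $\nu$ be an NE for $\sigma$ with threshold $\theta$. Define the *capacity*
$$h_i=|\{x\in\{1,\dots,n\}:c_i(x)\le\theta\}|$$
for $i\in A_f$, and set $h_i=0$ otherwise. By (1), $\nu_i\le h_i$. For an action $S$, the number of *vacancies outside $S$* is
$$u=\sum_{i\notin S}(h_i-\nu_i).$$

**Lemma 1.** *For every action $S$ there is an NE $\nu'$ for $S$ with the following property. Let $L=\{i\in S:\nu'_i>\nu_i\}$ and $W=\{i\in S:\nu'_i<\nu_i\}$. If $L\ne\emptyset$, then:*

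* *(a) every threshold $\theta'$ of $\nu'$ satisfies $\theta'\ge\theta$;*
* *(b) $\nu'_j+1=\nu_j=h_j$ for all $j\in W$;*
* *(c) $|W|\ge|L|+u$.*

So either a pure commitment is optimal, or an optimal configuration has fewer than $k$ vacancies outside some action. Enumerating such configurations gives an exact algorithm.

**Theorem 1.** *In $k$-SCGs, an OSE can be computed in time $2^kZ^{k+O(1)}$.*

With common costs, the number of vacancies also limits the gain from mixing.

**Lemma 2.** *In Lemma 1, if the costs are $\mu$-common and $L\ne\emptyset$, then $\mathrm{cost}(S,\nu')\le\rho_\mu(u/k)\,\mathrm{cost}(S,\nu)$.*

If there are few vacancies, we can guess them. If there are many, a pure commitment is nearly optimal.

**Theorem 2.** *In $k$-SCGs with $\mu$-common costs, the best pure commitment is a $\frac{2}{1+\mu}$-approximation. For every rational $\beta\in[0,1]$, a $\rho_\mu(\beta)$-approximation can be computed in time $4^kZ^{\beta k+O(1)}$.*

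## 5 Hardness Results on $k$-SCGs

All our lower bounds come from one construction. For a monotone circuit $C$, let $\mathrm{opt}(C)$ be the least number of true inputs in an accepted assignment, or $\infty$ if there is none.

In the construction, every leader's action contains the same $q$ *target* resources. Each other resource that she may use loses its follower if she uses it too often. There is room elsewhere for $d$ displaced followers, and any further ones move onto the targets. The leader can limit the displacement to $d$ followers if $\mathrm{opt}(C)\le d$. If $\mathrm{opt}(C)\ge d+q$, she displaces enough followers to occupy every target.

**Lemma 3.** *Fix rationals $\mu\in[0,1)$ and $0<\delta\le\min\{\frac12,1-\mu\}$. Given a monotone circuit $C$ and integers $d,q\ge1$, let $k=2q+d+2$. In time polynomial in $|C|$ and $k$, one can build a $k$-SCG with $\mu$-common costs such that:*

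* *if $\mathrm{opt}(C)\le d$, some commitment costs the leader at most $(1+\delta)\,k/\rho_\mu\!\left(\frac{d+2}{k}\right)$ in every NE;*
* *if $\mathrm{opt}(C)\ge d+q$, every commitment costs her at least $(1-\delta)\,k$ in every NE.*

*For $\mu=2^{-D}$, the costs can be polynomials of degree at most $D$. If the leader's costs may differ from the followers', the two bounds can be replaced by $0$ and $1$.*

Applying the lemma to SET COVER shows that the guarantee of pure commitments is optimal.

**Theorem 3.** *Let $k$ be part of the input. For every constant $1\le\rho<\frac2{1+\mu}$, computing a $\rho$-approximation in $k$-SCGs with $\mu$-common costs is NP-hard. For $\mu=2^{-D}$, this holds even with polynomial costs of degree at most $D$. Without the restriction to common costs, it holds for every finite factor.*

To control the dependence on $k$, we need circuits with a small optimum and a large gap.

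**Lemma 4.** *Let $\Phi$ be a Boolean circuit with $v$ inputs and size $s\ge v$, and let $1\le d<p\le v$. In time $(2v)^p\,2^{v/d}s^{O(1)}$, one can build a monotone circuit $C$ of depth $s^{O(1)}$ such that $\mathrm{opt}(C)\le d$ if $\Phi$ is satisfiable, and $\mathrm{opt}(C)\ge p$ otherwise.*

**Theorem 4.** *Given a $k$-SCG and a rational $K$, deciding whether $\mathrm{OPT}\le K$ is W[P]-complete with parameter $k$, even with common affine costs. Unless FPT = W[P], none of the approximation problems in Theorem 3 can be solved in time $f(k)Z^{O(1)}$ for a computable $f$.*

Both bounds in Lemma 3 hold in every NE, which gives the following.

**Observation 1.** *The hardness statements of Theorems 3 and 4 also apply to estimating the leader's infimum cost when the followers break ties against her.*

Finally, we determine how the exponent grows with $k$. Let $\gamma$ be the infimum of the numbers $\gamma'\ge0$ such that satisfiability of circuits with $v$ inputs and size $s$ is decidable in deterministic time $2^{\gamma'v}s^{O(1)}$. Exhaustive search gives $\gamma\le1$. The hypothesis $\gamma=1$ is known as Circuit-SETH [Lampis, 2024].

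For fixed $k$ and $\rho$, let $E(k,\rho)$ be the infimum of the exponents $e$ such that a $\rho$-approximation in $k$-SCGs is computable in deterministic time $O(Z^e)$. Define $E_\mu(k,\rho)$ in the same way for $\mu$-common costs.

**Theorem 5.** *For every $\beta\in[0,1]$ and every $\rho\ge1$,*
$$\lim_{k\to\infty}\frac{E_\mu(k,\rho_\mu(\beta))}{k}=\gamma\beta,\qquad\lim_{k\to\infty}\frac{E(k,\rho)}{k}=\gamma.$$
*If $\gamma=1$, the two exponents are $\beta k\pm O(1)$ and $k\pm O(1)$, with absolute constants. For $\mu=2^{-D}$, the statements about $E_\mu$ also hold for common polynomial costs of degree at most $D$.*

For instance, suppose that $\gamma=1$ and costs are common and monotonic. Then an exact solution requires exponent $k\pm O(1)$, a $3/2$-approximation requires $k/3\pm O(1)$, and a $2$-approximation requires only a constant exponent.

## 6 Discussion and Future Works

Non-singleton actions affect the two sides of the game differently. For the followers, two resources per action already make the problem inapproximable [Marchesi et al., 2019]. For a leader facing symmetric singleton followers with monotonic costs, every fixed cardinality is tractable (Theorem 1). With common costs, the factor guaranteed by pure commitments is exactly where hardness begins (Theorems 2–4). Theorem 5 gives the price of every better factor.

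Our algorithms assume optimistic followers and an explicit list of leader's actions. It remains open whether matching algorithms exist for pessimistic followers, or for implicitly described actions such as paths and spanning trees.

## A Omitted Proofs

### Proof of Lemma 1

Among the NEs for $S$, choose $\nu'$ minimizing the *excess* $\sum_{i\in S}\max\{\nu'_i-\nu_i,0\}$. Let $\theta'$ be any threshold of $\nu'$, and suppose there is some $i\in L$. Then
$$\theta'\ge c_i(\nu'_i+1)\ge c_i(\nu_i+2)\ge c_i^\sigma(\nu_i+1)\ge\theta,\tag{2}$$
which proves (a).

We claim that
$$c_j^S(\nu'_j+1)>\theta\qquad\text{for all }j\in(A_f\setminus S)\cup W.\tag{3}$$
Suppose this fails for $j$. Then $\theta'\le c_j^S(\nu'_j+1)\le\theta$, so this cost and all the terms of (2) equal $\theta$. Move one follower from $i$ to $j$. The followers on $j$ now pay $\theta$, and joining $j$ costs at least $\theta$. Joining $i$ now costs $c_i(\nu'_i+1)=\theta$, and any followers remaining there pay at most $\theta$. By (1), the new configuration is an NE for $S$. Resource $j$ still contributes nothing to the excess, so the excess has decreased. This contradiction proves (3).

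For $j\in W$, inequality (3) reads $c_j(\nu'_j+2)>\theta$. Hence $\nu'_j+1\ge h_j\ge\nu_j>\nu'_j$, which gives (b).

For $j\in A_f\setminus S$, it reads $c_j(\nu'_j+1)>\theta$, so $\nu'_j\ge h_j$. Therefore
$$0=\sum_{j\in R}(\nu'_j-\nu_j)\ge u+|L|-|W|,$$
which is (c). ∎

### Proof of Theorem 1

Let $(\sigma,\nu)$ be an OSE with threshold $\theta$. By averaging, some action $S$ has $\mathrm{cost}(S,\nu)\le\mathrm{OPT}$. Apply Lemma 1 to $S$. If $L=\emptyset$, monotonicity of the leader's costs gives $\mathrm{cost}(S,\nu')\le\mathrm{OPT}$, so the best pure commitment is optimal.

Otherwise, $\nu$ equals $h$ on $W$, and $u\le|W|-1$. Thus $\nu$ is determined by the following data:

* the action $S$ and its subset $W$, with at most $2^kZ$ choices;
* the vector $h$, which takes at most $nr+1$ values as $\theta$ varies;
* the loads on $S\setminus W$, with at most $n^{k-|W|}$ choices;
* the multiset of vacancies outside $S$, with at most $(|R\setminus S|+1)^{|W|-1}\le r^{|W|-1}$ choices.

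The algorithm lists these $O(2^kZ^{k+2})$ candidates and solves $\mathrm{LP}(\nu)$ for each one that is a configuration. It returns the best of the resulting solutions and the best pure commitment. ∎

### Proof of Lemma 2

Let $a=|L|$ and $w=|W|$, and let $\theta'\ge\theta\ge0$ be a threshold of $\nu'$. For $i\in L$, the chain (2) gives
$$c_i(\nu'_i+1)\le\theta',\qquad c_i(\nu_i+1)\ge\mu\,c_i(\nu_i+2)\ge\mu\theta.$$
For $j\in W$, Lemma 1(b) and condition (1) give
$$c_j(\nu'_j+1)=c_j(\nu_j)\le\theta,\qquad c_j(\nu_j+1)=c_j^S(\nu'_j+1)\ge\theta'.$$
So the resources of $L\cup W$ contribute at most $a\theta'+w\theta$ to $\mathrm{cost}(S,\nu')$, and at least $a\mu\theta+w\theta'$ to $\mathrm{cost}(S,\nu)$.

Put $\lambda=(a+w)/(\mu a+w)\ge1$. Since $a\le w$,
$$\begin{aligned}a\theta'+w\theta&=(a+w)\theta+a(\theta'-\theta)\\&\le\lambda\big[(\mu a+w)\theta+w(\theta'-\theta)\big]=\lambda\,(a\mu\theta+w\theta').\end{aligned}$$
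Every other resource of $S$ contributes the same nonnegative amount to both costs. Hence $\mathrm{cost}(S,\nu')\le\lambda\,\mathrm{cost}(S,\nu)$. Finally, $w-a\ge u$ and $w+a\le k$, so
$$\lambda=\rho_\mu\!\left(\frac{w-a}{w+a}\right)\le\rho_\mu(u/k).\qquad∎$$

### Proof of Theorem 2

Choose $\sigma,\nu,\theta,S$ as in the proof of Theorem 1. If $L=\emptyset$, the best pure commitment is optimal. If $L\ne\emptyset$ and $u\ge\beta k$, it is a $\rho_\mu(\beta)$-approximation by Lemma 2. For $\beta=0$ these cases are exhaustive, which proves the first statement.

Now suppose that $u<\beta k$. We show that some optimal configuration lies in a short list. For $i\in S\cap A_f$, let
$$l_i=|\{x\in\{1,\dots,n\}:c_i(x)<\theta\}|.$$
Since $c_i(\nu_i+2)\ge\theta$, we have $l_i-1\le\nu_i\le h_i$. Call $i$ *interior* if $l_i<\nu_i<h_i-1$.

Every load $y$ with $l_i\le y\le h_i-1$ satisfies $c_i(y+1)=\theta$. With such a load, condition (1) holds at $i$, and the leader pays exactly $\theta$ when she uses $i$. So if two resources are interior, we can move followers from one to the other until one of them stops being interior. This preserves the NE, the leader's cost, and all loads outside $S$. We may therefore assume that at most one resource is interior.

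The configuration is then determined by:

* the action $S$ and its interior resource, if any;
* the vectors $l$ and $h$, which together take at most $2nr+1$ values as $\theta$ varies;
* a load in $\{l_i-1,l_i,h_i-1,h_i\}$ for each non-interior $i\in S\cap A_f$;
* a multiset of at most $\lfloor\beta k\rfloor$ vacancies outside $S$.

The load of the interior resource follows from $\sum_i\nu_i=n-1$. This gives $4^kZ^{\beta k+O(1)}$ candidates, and we finish as in Theorem 1. ∎

### Proof of Lemma 3

We first replace large fan-ins and fan-outs by balanced binary trees, so that each gate of $C$ has at most two incoming and two outgoing wires. This multiplies the size by a constant and the depth by $O(\log|C|)$.

We count inputs as gates and assume there is at least one. The output gate has no outgoing wire, and every AND gate has an incoming wire. An OR gate may have none, in which case it is false. Let $G$ be the number of gates. The depth of a gate is the length of a longest path ending at it, and $H$ is the largest depth.

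*Mapping.* Set
$$p=d+q,\qquad\pi=\frac1{pG},\qquad\eta=\frac{\pi^2}{4^{H+1}}.$$
The game contains $p$ copies of the circuit. Its resources are listed below. Each non-target resource $i$ has a *tolerance* $\tau_i$.

| Resources | Number | Tolerance |
|---|---|---|
| targets | $q$ | none |
| spares | $d$ | $\eta$ |
| selectors | one per input gate, shared by all copies | $\eta$ |
| guards | $p-1$ per copy | $G(\pi+\eta)$ |
| gate resources | one per gate and copy | $\pi+\eta$ |
| wire resources | one per wire and copy | $\pi+\eta$ |
| fillers | two per gate and copy | $\pi+\eta$ |

All tolerances lie in $(0,1)$, because $G(\pi+\eta)<2/p\le1$. We set $A_f=R$. The number of followers $m$ is the number of non-target resources minus $d$.

For each copy and each gate $g$, the leader has the actions below. Each contains all the targets, the guards of the copy, and the resource of $g$ in the copy. Wire resources and fillers are also taken from that copy.

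* If $g$ is not the output, it has an *off action*, which adds its outgoing wires.
* If $g$ is an input, it has one *on action*, which adds its selector.
* If $g$ is an AND gate, it has one on action, which adds all its incoming wires.
* If $g$ is an OR gate, it has one on action per incoming wire, which adds that wire.

When fewer than two resources are added, we complete the action with fillers of $g$. Every action then has exactly $q+(p-1)+1+2=k$ resources.

A non-target resource $i$ has common cost
$$c_i(x)=1+\delta(x-1-\tau_i).$$
This is affine with nonnegative coefficients, since $\delta\le\frac12$. Each target has common cost $\varphi$, where $\varphi(1)=\mu$ and $\varphi(x)=1+\delta(x-2)$ for $x\ge2$. For $\mu=2^{-D}$ we may instead take $\varphi(x)=(x/2)^D$. In either case,
$$\varphi(1)=\mu,\qquad\varphi(2)=1,\qquad\varphi(3)>1.$$
The costs are $\mu$-common. Indeed, $\varphi(1)=\mu\varphi(2)$, and each increment of $\delta$ ends at a value of at least $1$, so its ratio is at least $1-\delta\ge\mu$.

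The numbers of players, resources, and actions are $O(p(G+p))$. Each cost has $O(H+\log(pG))$ bits.

Under a commitment $\sigma$, a follower on a non-target resource $i$ pays
$$1+\delta\big(\nu_i-1+\sigma(i)-\tau_i\big).\tag{4}$$
Call $i$ *cheap* if $\sigma(i)<\tau_i$ and *overloaded* if $\sigma(i)>\tau_i$. A lone follower on a cheap resource pays less than $1$. A follower on an overloaded resource pays more than $1$. So does a follower who shares any resource with another follower.

*If.* Suppose $C$ accepts a set $Y$ of at most $d$ true inputs. In each copy, put probability $\pi$ on one action of each gate. For a false gate, use its off action. For a true gate, use an on action whose wires, if any, all come from true gates. This is possible because the output is true.

Each guard has probability $G\pi$, and each gate resource and filler has probability at most $\pi$. A wire leaving $g$ is used by the off action of $g$ only if $g$ is false, and by an on action only if $g$ is true. Its probability is therefore at most $\pi$. Spares and selectors outside $Y$ have probability $0$. Thus at most $d$ non-target resources fail to be cheap, and at least $m$ are cheap.

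Consider any NE. If a follower used a target or shared a resource with another follower, she would pay at least $1$. At most $m-1$ non-target resources would then be occupied, so she could move to an empty cheap one. Hence the targets have no followers, and every other resource has at most one. The leader pays at most
$$\mu q+(1+\delta)(k-q)\le(1+\delta)\big(k-(1-\mu)q\big)=\frac{(1+\delta)\,k}{\rho_\mu((d+2)/k)},$$
where we used $q=(k-d-2)/2$.

*Only if.* Suppose $\mathrm{opt}(C)\ge p$, and fix any commitment $\sigma$. We first prove that at least $p$ resources are overloaded. Assume that fewer are.

The total probability of the actions of a copy equals the probability of each of its guards. It also equals the sum of the probabilities of its gate resources. If it exceeded $G(\pi+\eta)$, then $p-1$ guards and at least one gate resource would be overloaded. So each copy has probability at most $G(\pi+\eta)$. Consequently, each copy has probability at least
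$$1-(p-1)G(\pi+\eta)=G\pi-(p-1)G\eta.$$

Since there are $p$ copies, one of them has no overloaded gate or wire resource. We work in this copy. The actions of each gate have total probability at least
$$G\pi-(p-1)G\eta-(G-1)(\pi+\eta)=\pi+\eta-\zeta,\tag{5}$$
where $\zeta=pG\eta=\pi/4^{H+1}$.

Let $\mathrm{on}(g)$ be the total probability of the on actions of $g$. Consider a wire from $g$ to $g'$. By (5), the off action of $g$ has probability at least $\pi+\eta-\zeta-\mathrm{on}(g)$. The wire is not overloaded, so
$$\text{the on action of }g'\text{ containing this wire has probability at most }\mathrm{on}(g)+\zeta.\tag{6}$$

Let $Y$ be the set of inputs whose selectors are overloaded. Since $|Y|<p$, the circuit rejects $Y$. We show by induction on $j$ that every gate $g$ of depth $j$ that is false under $Y$ satisfies $\mathrm{on}(g)\le4^j\zeta$.

* A false input has $\mathrm{on}(g)\le\eta\le\zeta$. An OR gate without incoming wires has $\mathrm{on}(g)=0$.
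* Any other false gate has at most two on actions, and each contains a wire from a false gate. By (6), $\mathrm{on}(g)\le2(4^{j-1}+1)\zeta\le4^j\zeta$.

The output is false and has no off action. So (5) gives $\pi\le(4^H+1)\zeta\le\pi/2$, a contradiction. Hence at least $p$ resources are overloaded.

Now take any NE for $\sigma$, and suppose some target has no follower. Joining it costs $\varphi(2)=1$, so every follower pays at most $1$. Then overloaded resources have no followers, and every other resource has at most one. The number of followers is at most
$$(m+d-p)+(q-1)=m-1,$$
a contradiction. So every target has a follower. Every non-target resource costs at least $1-\delta$, and the leader pays at least
$$q+(1-\delta)(k-q)\ge(1-\delta)k.$$

For the last statement, keep the followers' costs. Let the leader pay $1$ for each target that she shares with a follower, and nothing else. These costs are monotonic. They give her cost $0$ in the first case and $q\ge1$ in the second. ∎

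### Proof of Theorem 3

We use the following known result [Bellare et al., 1993; see also Dinur and Steurer, 2014]. For every fixed integer $t\ge2$, given a SET COVER instance and an integer $d\ge1$, it is NP-hard to distinguish whether some cover has at most $d$ sets or every cover has at least $td$ sets. We may assume that $d$ is at most the number of sets.

Given $\rho<\rho_\mu(0)$, fix $t$ large enough and then $\delta$ small enough that
$$\rho\,\frac{1+\delta}{1-\delta}<\rho_\mu\!\left(\frac3{2t-1}\right).\tag{7}$$
Write the instance as a monotone circuit with one input per set. The circuit is the AND, over all elements, of the OR of the sets containing that element.

Apply Lemma 3 with $q=(t-1)d$. Then $(d+2)/k\le3/(2t-1)$. By (7), the second bound in the lemma exceeds $\rho$ times the first, so a $\rho$-approximation distinguishes the two cases. The remaining statements follow from the two variants in Lemma 3. ∎

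### Proof of Lemma 4

We may assume that $\Phi$ uses only AND, OR, and NOT gates. By De Morgan's laws, there is a monotone circuit $\Phi^+$ of size $O(s)$ with one input per literal, which agrees with $\Phi$ when given the true literals of a complete assignment.

*Mapping.* Split the variables into $d$ nonempty blocks of size at most $\lceil v/d\rceil$. The circuit $C$ has one input for each assignment to each block, so it has at most $2d\cdot2^{v/d}$ inputs.

For every set $J$ of $p$ variables and every assignment $\psi$ to $J$, let $C_{J,\psi}$ be a copy of $\Phi^+$. Each of its literal inputs is the OR of the block assignments that make the literal true and are consistent with $\psi$. Define
$$C=\bigwedge_J\ \bigvee_\psi\ C_{J,\psi}.$$
There are at most $(2v)^p$ pairs $(J,\psi)$, which gives the time bound. The depth is $s^{O(1)}$, and it remains so after the normalization in Lemma 3.

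*If.* Suppose $\Phi$ has a satisfying assignment, and set to true its $d$ restrictions to the blocks. For each $J$, let $\psi$ be its restriction to $J$. Then $C_{J,\psi}$ receives exactly the true literals of the assignment and accepts. So $C$ accepts.

*Only if.* Suppose $\Phi$ is unsatisfiable, and let $Y$ be a set of fewer than $p$ true inputs. Any $j\ge1$ distinct binary strings can be told apart using at most $j-1$ coordinates: repeatedly add a coordinate that splits a group of strings not yet separated. Hence there is a set $J$ of $p$ variables on which any two members of $Y$ from the same block differ.

For each assignment $\psi$ to $J$, at most one member of $Y$ per block is consistent with $\psi$. The true literal inputs of $C_{J,\psi}$ are therefore among the true literals of some complete assignment. By monotonicity, $C_{J,\psi}$ rejects. This holds for all $\psi$, so $C$ rejects $Y$. ∎

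### Proof of Theorem 4

For membership, first test the best pure commitment. Then guess a candidate from the proof of Theorem 1, using $O(k\log Z)$ bits, and solve its linear program.

For hardness, take an instance $y$ with parameter $\kappa$ of any problem in W[P]. Simulating its verifier by a circuit gives, in fixed-parameter time, a circuit $\Phi$ that is satisfiable exactly when $y$ is a yes-instance. It has at most $d\log|y|$ inputs, where $d=g(\kappa)\ge1$.

Fix $t$ and $\delta$ as in (7), and set $p=td$. Add unused inputs to $\Phi$ if necessary, so that $v\ge p$. Then $2^{v/d}\le\max\{|y|,2^t\}$. Moreover, $(2v)^p\le f(\kappa)|y|$ for a computable $f$, since $(\log|y|)^p\le p^{O(p)}|y|$.

So Lemma 4, followed by Lemma 3 with $q=p-d$, runs in fixed-parameter time. The resulting $k$ depends only on $\kappa$, and the game has the same gap as in the proof of Theorem 3. This proves the statements on approximation. Taking $\mu=\frac12$, $\rho=1$, and $K$ equal to the first bound in Lemma 3 proves hardness of the decision problem with common affine costs. ∎

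### Proof of Theorem 5

We treat both exponents together, taking $\beta=1$ for $E(k,\rho)$. Write $E_k$ for the exponent under consideration.

*Lower bound.* We show that
$$\max\{E_k,2\}\ge\gamma(\beta k-4).\tag{8}$$
We may assume $\beta k>4$. Let $d$ be the largest integer with $d+2<\beta k$ and $d\equiv k\pmod 2$. Then $d\ge\beta k-4>0$, and $q=(k-d-2)/2$ is a positive integer. Since $(d+2)/k<\beta$, we can fix $\delta$ so that the gap in Lemma 3 exceeds $\rho_\mu(\beta)$. For $E(k,\rho)$ we use the variant with bounds $0$ and $1$.

Given a circuit $\Phi$ with $v\ge d+q$ inputs and size $s$, apply Lemma 4 with $p=d+q$ and then Lemma 3. Here $k$ is a constant. The resulting game has $Z\le2^{v/d}s^{O(1)}$, and each cost has $s^{O(1)}$ bits. Its tables can be written in time $2^{2v/d}s^{O(1)}$.

An approximation algorithm with running time $O(Z^e)$ therefore decides $\Phi$ in time $2^{\max\{e,2\}v/d}s^{O(1)}$. Hence $\max\{e,2\}\ge\gamma d$, which proves (8).

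*Upper bound.* For fixed $k$, the algorithm of Theorem 2 depends on $\beta$ only through $\lfloor\beta k\rfloor$, so it applies to every real $\beta\in[0,1]$. Each candidate in the proofs of Theorems 1 and 2 has a description of
$$v=\beta k\log_2Z+O(k+\log Z)$$
bits.

Given the game and a rational $K$ of polynomial length, we can build a circuit that decodes a description and tests whether its linear program is feasible with value at most $K$. The circuit's size and construction time are $Z^{O(1)}$, with an exponent independent of $k$.

The values of the linear programs are rationals of polynomial length. Binary search on $K$, followed by fixing the input bits one at a time, therefore finds a best candidate with $Z^{O(1)}$ satisfiability tests, or shows that none is feasible. We compare the result with the best pure commitment as before.

For every $\gamma'>\gamma$, this gives
$$E_k\le\gamma'\beta k+C_{\gamma'},$$
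where $C_{\gamma'}$ does not depend on $k$. Together with (8), this proves both limits.

If $\gamma=1$, then (8) gives $E_k\ge\beta k-6$, while Theorems 1 and 2 give $E_k\le\beta k+O(1)$. The statement for polynomial costs follows by using the polynomial variant of Lemma 3 in the lower bound. ∎
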